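\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\F}{\mathbf{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\lone}{{\mathcal L_1}}
\newcommand{\reff}{\mathrm{ref}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Self-Labeled Perception-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perception map can keep learning after deployment if each new image is labeled with the estimate of a filter.
We study how fast the error of kernel regression can grow under this practice when no data is ever discarded.
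One convex function, built from the $\ell_q$ logarithmic norms of the filter, separates bounded, polynomial, and exponential growth.
Outside of boundary cases, its first zero is the exact polynomial exponent for binned regression, and this exponent never exceeds $1/2$.
If the plant is not Lyapunov stable, every real-time filter in our class gives exponential growth.
As a consequence, self-labeling prevents certainty equivalent waypoint tracking of a hovercraft from approaching optimality, however large the training set.
Delayed labels restore the guarantee for plants with no eigenvalue on the unit circle.
\end{abstract}

\section{Introduction}
A vehicle that steers by camera collects images for as long as it operates, and its observer assigns a position to each of them.
It is tempting to add these pairs to the training set.
The observer combines many readings with a correct model of the dynamics, so its labels might be expected to improve on the raw predictions.

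\citet{dean2020} prove that a Nadaraya-Watson perception map, trained once and then frozen, gives nearly optimal waypoint tracking.
Their experiments compare it with a SLAM system which goes on adding images to its database during operation.
We ask what becomes of their guarantee if the Nadaraya-Watson regressor does the same.

We find that the answer depends on the filter that produces the labels, and we characterize this dependence.
Two classical conditions appear as special cases: small gain in $\lone$, and the positive real condition of recursive identification.
They are the ends of a family of $\ell_q$ conditions, each of which bounds the growth of binned regression by $t^{1/q}$.
Our main technical contribution is the converse.
Whatever growth exponent these conditions fail to exclude is achieved by some trajectory, for every training set that meets our assumptions.

\subsection{Problem Setting}

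We use the model of \citet{dean2020},
\begin{align}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t\in\R^p,\qquad z_t=g(y_t).
\end{align}
The triple $(A,B,C)$ is known, controllable, and observable, and we take $x_0=0$.
The unknown map $g$ takes values in a space of images with metric $\rho$.
It is $L_g$-Lipschitz and has an $L_h$-Lipschitz inverse.

The perception map $\widehat h_t$ is a weighted average of the labels stored at time $t$.
In the prediction for the image $g(y)$, an image taken at $y'$ has weight $w(y',y)$.
For Nadaraya-Watson regression with kernel $\kappa$ and bandwidth $\gamma$, the weight is $\kappa(\rho(g(y'),g(y))/\gamma)$.
For \emph{binned} regression, the images are partitioned into cells, and the weight indicates whether two images share a cell.
We write $s_t(y)$ for the total weight, or coverage, and $\theta_t(y)=\widehat h_t(g(y))-y$ for the error of the map.
The \emph{reading} $\widehat y_t=\widehat h_t(z_t)$ has error $e_t=\theta_t(y_t)$.

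A \emph{labeler} with lag $\ell\geq 0$ is a filter
\begin{align}
\widetilde y_t=\sum_{k\geq-\ell}\big(F_k\,\widehat y_{t-k}+G_k u_{t-k}\big)
\end{align}
with exponentially decaying coefficients, which returns $\widetilde y=y$ whenever $\widehat y=y$.
All signals vanish before time zero.
We assume that the $F_k$ are scalars and that $0\leq F_0<1$.
This covers Luenberger observers, steady-state Kalman filters, and fixed-lag Kalman smoothers, for plants with one output or with identical decoupled axes.
Let $\F$ denote convolution with $(F_k)$, and let
\[F(z)=\sum_kF_kz^{-k},\qquad \Gamma=\|\F\|_\lone=\sum_k|F_k|.\]
By linearity, the label $\widetilde y_t$ has error $(\F e)_t$.
After each step $t\geq\ell$, the pair $(z_{t-\ell},\widetilde y_{t-\ell})$ joins the database.
Writing $y'=y_{t-\ell}$, we have $s_{t+1}(y)=s_t(y)+w(y',y)$ and
\begin{align}\label{eq:recursion}
\theta_{t+1}(y)=\theta_t(y)+\frac{w(y',y)}{s_{t+1}(y)}\Big((\F e)_{t-\ell}+y'-y-\theta_t(y)\Big).
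\end{align}
The errors are thus determined by the training set and the path $(y_t)$.
For a fixed training set and the region $\calY=[-r,r]^p$, we study
\[\calE(t)=\sup_{y_0,\dots,y_t\in\calY}~\max_{k\leq t}\|e_k\|_\infty .\]

\begin{result}[Informal]
Suppose that training leaves an error of $\eps$ and a coverage of about $s$.
If $\Gamma<1$, then $\calE(t)\lesssim\eps$.
If $\Gamma>1$, let $\alpha$ be the smallest solution of $\alpha+\mu(\alpha)=0$, where $\mu(a)$ is the logarithmic norm of $\F-I$ on $\ell_{1/a}$.
Then $\alpha\leq1/2$ and
\[\calE(t)\geq\eps\,(t/s)^{\alpha-o(1)},\]
and binned regression attains this exponent outside of a boundary case.
If there is no solution, then $\calE(t)=\eps\,e^{\Theta(t/s)}$.
The lower bounds hold until $t$ is comparable to the size of the training set.
\end{result}

\subsection{Related Work}

Guarantees for control with a learned perception map were developed by \citet{dean2019} and \citet{dean2020}, and \citet{xu2021} study how the limits of robust control affect such designs.
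The map is fixed at deployment in these works.
\citet{mhammedi2020} learn a decoder without state labels, from episodic data and a known function class.

Training on a model's own outputs is studied under the name of model collapse \citep{shumailov2024,marchi2024}.
Keeping all past data prevents collapse for linear regression \citep{gerstgrasser2024} and for regular likelihood models \citep{barzilai2025}.
The latter paper also constructs irregular families that collapse despite accumulation.
Our regressor is an ordinary local average.
Its failure comes from the filter between predictions and labels, and from the order in which locations are visited.

The closest mathematical precedent is pseudo-linear regression, where a parameter estimate is also driven by a filtered version of its own error.
There, convergence holds if a certain transfer function minus $1/2$ is strictly positive real \citep{ljung1977,solo1979}.
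Averaging gives examples of nonconvergence and stability criteria for stationary or periodic regressors \citep{ljung1975,kokotovic1985}.
We borrow the averaging method, and our upper bound is an $\ell_q$ version of the usual Lyapunov argument.
Our Lemma~\ref{lem:write} adapts the argument by which \citet{chazan1969} show that asynchronous iterations need an absolute-value condition.
These results decide convergence.
We are not aware of an earlier determination of the growth exponent over all visiting orders.

Finally, the obstructions that we use to classify plants are familiar.
One is the interpolation constraint behind string instability \citep{seiler2004}.
Another is the order barrier for monotone schemes \citep{godunov1959}.

\section{Worst-Case Growth of Perception Errors}

The training phase enters our analysis only through the following deterministic conditions.

\begin{assumption}\label{ass:main}
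There are $\eps>0$, $s\geq1$, $D\geq1$, and an integer $P$ such that:
\begin{enumerate}
\item[(i)] $w\in[0,1]$, $w(y,y)=1$, and $w(y',y)=0$ whenever $\|y'-y\|_\infty>\eps$.
\item[(ii)] $s\leq s_0(y)\leq Ds$ and $\|\theta_0(y)\|_\infty\leq\eps$ for all $y\in\calY$.
\item[(iii)] There are $P$ \emph{sites} in $\calY$ at pairwise distances greater than $3\eps$. For each site $y$, the two \emph{companions} $y^\pm=y\mp(\eps/D,0,\dots,0)$ lie in $\calY$ and satisfy $w(y,y^\pm)\geq1/2$.
\end{enumerate}
\end{assumption}

Consider an $L_\kappa$-Lipschitz kernel with values in $[0,1]$, support in $[0,1]$, and $\kappa(0)=1$.
Then (i) holds if $\eps\geq L_h\gamma$, and the weight condition in (iii) holds at every point if $D\geq2L_\kappa L_g\eps/\gamma$.
With $T$ evenly distributed noisy samples and $T\gamma^{p+2}\gg\log T$, standard concentration bounds give
\begin{align}\label{eq:scaling}
\eps\asymp\gamma,\qquad s\asymp T\gamma^p,\qquad P\asymp\gamma^{-p},\qquad D\asymp1 .
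\end{align}
We use \eqref{eq:scaling} only to interpret the results.
Assumption~\ref{ass:main} is in force throughout.
Hidden constants may depend on $\F$, $D$, and the exponent under discussion, but not on $\eps$, $s$, $P$, or $t$.

\begin{example}
Let the vehicle cycle through $N$ sites of equal coverage, and let $\bar F$ be the circulant matrix with entries $\bar F_i=\sum_{k\equiv i\ (\mathrm{mod}\ N)}F_k$.
For large $s$, multiplying the coverage by $e^\sigma$ multiplies the vector of errors by approximately $e^{\sigma(\bar F-I)}$ (Lemma~\ref{lem:averaging}).
One might conclude that errors grow at most polynomially, and that they shrink if $\Re F<1$ on the unit circle.
We will see that both conclusions fail for general paths.
An error built up at one place can be copied to a fresh place, where the coverage is still small and the map changes quickly.
\end{example}

\subsection{Upper Bounds}

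A small gain argument applies to every choice of weights.

\begin{lemma}\label{lem:smallgain}
We always have $\calE(t)\leq\eps e^{\Gamma t/s}$.
If $\Gamma=1$, then $\calE(t)\leq\eps\sqrt{1+3t/s}$.
If $\Gamma<1$, then $\calE(t)\leq\eps/(1-\Gamma)$.
\end{lemma}

To go further, define for $a\in[0,1]$
\[\mu(a)=\sup_{\sigma>0}\frac1\sigma\log\big\|e^{\sigma(\F-I)}\big\|_{\ell_{1/a}(\Z)\to\ell_{1/a}(\Z)},\qquad\psi(a)=a+\mu(a).\]
By subadditivity the supremum is the limit as $\sigma\to0$, so $\mu$ is the usual logarithmic norm \citep{soderlind2006}.
In particular,
\[\mu(0)=\Gamma-1,\qquad\mu(1/2)=\max_{|z|=1}\Re F(z)-1 .\]
The function $\mu$ is convex by the Riesz-Thorin theorem, and $\mu(a)=\mu(1-a)$ by duality.
Testing on finitely supported sequences shows that it is lower semicontinuous, so it is continuous on $[0,1]$.
It follows that $\mu\geq\mu(1/2)$ and that $\psi$ is increasing on $[1/2,1]$.
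For $1<q<\infty$, differentiating at $\sigma=0$ gives
\begin{align}\label{eq:dissipation}
\sum_t|v_t|^{q-2}v_t\,((\F-I)v)_t\leq\mu(1/q)\|v\|_q^q .
\end{align}

\begin{lemma}\label{lem:lq}
Suppose that the regression is binned and that $\psi(a)<0$ for some $a\in(0,1/2]$.
If $s$ is large enough, then $\calE(t)\lesssim\eps(1+t/s)^a$ for all $t$.
\end{lemma}

The proof follows the $q$th moment of the changes in the map, weighted by coverage, with $q=1/a$.
The term $\mu(a)$ in $\psi(a)$ accounts for the effect of the filter.
The term $a$ accounts for the fact that each visit gives an existing error more weight.

\subsection{Amplifying Paths}

We now show that these bounds capture every obstruction to growth.

\begin{lemma}\label{lem:lower}
Suppose that $\psi>0$ on $[0,a]$ for some $a\in(0,1]$.
There is a constant $c_1$ such that
\[\calE(t)\gtrsim\eps(t/s)^a\qquad\text{whenever}\quad s\geq c_1\quad\text{and}\quad c_1\leq t/s\leq P/c_1 .\]
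If $\psi>0$ on $[0,1]$, then $\log(\calE(t)/\eps)\gtrsim t/s$ in the same range.
\end{lemma}

To prove this, we treat erroneous sites as a resource that is used up in creating larger errors, and consider the best possible exchange rate.
If this rate violated the corresponding $\ell_q$ condition, tensor powers of a violating vector would yield a better rate.
All three lemmas are proved in Appendix~\ref{app:proofs}.
Together they give our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main}, exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $\Gamma\leq1$. Then $\calE(t)\leq\eps/(1-\Gamma)$ if $\Gamma<1$, and $\calE(t)\leq\eps\sqrt{1+3t/s}$ if $\Gamma=1$.
\item[(b)] $\Gamma>1$ and $\psi$ has a zero. Its smallest zero $\alpha$ lies in $(0,1/2]$, and $\calE(t)\gtrsim\eps(t/s)^a$ for every $a\in(0,\alpha)$.
If the regression is binned and $\min\psi<0$, then also $\calE(t)\lesssim\eps(1+t/s)^a$ for every $a>\alpha$.
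\item[(c)] $\psi>0$ on $[0,1]$. Then $\log(\calE(t)/\eps)\asymp t/s$.
\end{enumerate}
The bounds in (b) and (c) require $s\geq c_1$, and the lower bounds also require $c_1\leq t/s\leq P/c_1$.
The constant $c_1$ depends only on $\F$, $D$, and $a$.
\end{thm}

\begin{proof}
The cases are exhaustive and exclusive because $\psi$ is continuous and $\psi(0)=\Gamma-1$.
In (b), $\alpha\leq1/2$ because $\psi$ increases on $[1/2,1]$.
If $\min\psi<0$, the minimum is attained in $(\alpha,1/2]$, and convexity makes $\psi$ negative immediately to the right of $\alpha$.
Now apply Lemmas~\ref{lem:smallgain}--\ref{lem:lower}.
\end{proof}

Thus, unless $\psi$ touches zero without crossing it, the worst-case error of binned regression grows either no faster than $\sqrt t$ or exponentially.
The inequality $\psi(1/2)<0$ reads $\Re(1-F)>1/2$, which is the classical positive real condition.

\begin{example}
For a stable plant, any $F(z)=f+c(z-z^{-1})$ with $0\leq f<1$ and $c>0$ defines a labeler.
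Here $\psi(a)=a+f-1+c\mu_0(a)$, where $\mu_0$ is the logarithmic norm of $z-z^{-1}$.
We have $\mu_0(1/2)=0$, and $\mu_0>0$ elsewhere.
Indeed, for the sequence $(\dots,0,1,x,0,\dots)$, the form in \eqref{eq:dissipation} for $z-z^{-1}$ equals $x-x^{q-1}$, which is positive for some $x>0$ when $q\neq2$.
Taking $f=0$ and $c=(1-\alpha)/\mu_0(\alpha)$ realizes any exponent $\alpha\in(0,1/2)$.
Taking $f>1/2$ and $c$ large gives case (c), although $\Re F=f<1$ on the unit circle.
\end{example}

\section{Closed-Loop Consequences}

\subsection{Which Plants Admit a Good Labeler}

A labeler is correct on true readings exactly when $G(z)=(1-F(z))C(zI-A)^{-1}B$.
Since the realization is minimal, the coefficients of $G$ decay exponentially if and only if $1-F$ vanishes at each eigenvalue $|\lambda|\geq1$ of $A$, to at least the size of its largest Jordan block.
This constraint often decides the case of Theorem~\ref{thm:main}.

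\begin{corollary}\label{cor:plants}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sup_k\|A^k\|=\infty$, then every labeler with lag zero is in the exponential case (c).
\item[(ii)] A labeler with $\Gamma<1$ and finite lag exists if and only if $A$ has no eigenvalue on the unit circle.
\item[(iii)] If $A$ has an eigenvalue on the unit circle, then every labeler either has $\Gamma=1$ or is in case (c).
Only case (c) is possible if this eigenvalue is not a root of unity, or if $A$ has a Jordan block of size at least three at $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) It suffices to show that $\mu(1/2)>0$.
Otherwise $1-\Re F$ is nonnegative on the unit circle and harmonic outside it, with value $1-F_0>0$ at infinity.
Harnack's inequality gives $1-\Re F(z)\geq(1-F_0)\frac{|z|-1}{|z|+1}$ for $|z|>1$.
Then $1-F$ has no zero outside the circle and no double zero on it, so the powers of $A$ are bounded.

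(ii) If $F(\lambda)=1$ with $|\lambda|=1$, then $\Gamma\geq1$.
Suppose that $A$ has no such eigenvalue.
If $A$ is stable, take $F=0$.
Otherwise let $A_u$ be its unstable part, with minimal polynomial of degree $d$, and write $A_u^{-k}=f_k(A_u)$ with $\deg f_k<d$.
Then $F(z)=z^kf_k(z)$ meets the interpolation constraint and has $F_0=0$ for $k\geq1$.
As $k\to\infty$ we have $A_u^{-k}\to0$, so the coefficients of $f_k$ tend to zero.

(iii) Here $\mu\geq\mu(1/2)\geq0$, so $\psi>0$ on $[0,1]$ unless $\Gamma=1$.
If $\Gamma=1$, then $F(\lambda)=1$ forces $F_k\lambda^{-k}=|F_k|$ for all $k$.
Some $F_k$ with $k\neq0$ is nonzero, so $\lambda$ is a root of unity.
If $\lambda=1$, then all $F_k\geq0$, so $\sum_kk^2F_k>0$ and the zero of $1-F$ has order at most two.
\end{proof}

Proposition~1 of \citet{dean2020} bounds the suboptimality of a linear certainty equivalent controller by the largest reading error times the $\lone$ norm of the weighted response to measurement noise.
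It requires only that $\calY$ contain the outputs that such errors can produce.
When $\Gamma<1$, it therefore applies to the self-labeled map with error $\eps/(1-\Gamma)$.
The lag in (ii) delays only the labels, and the controller still acts on each reading immediately.

\subsection{Suboptimality of Self-Labeling}

The quantity $\calE$ ranges over all paths, so it remains to show that bad paths arise from admissible references.
We do this for the hovercraft of \citet{dean2020}, which has two independent axes, each with
\[A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.\]
On both axes we use their observer-based controller
\[u_t=K(\widehat x_t-C^\dagger y^\reff_t),\qquad\widehat x_{t+1}=A\widehat x_t+Bu_t+L(\widehat y_t-C\widehat x_t),\qquad\widehat x_0=0,\]
with any gains for which $A+BK$ and $A-LC$ are stable.
A reference is \emph{admissible} if $y_{-1}^\reff=0$, $\|y^\reff_t\|_\infty\leq r/2$, and $\|y^\reff_t-y^\reff_{t-1}\|_\infty\leq\Delta$.
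The cost $c(\pi)$ is the supremum of
\[\big\|\big(Q^{1/2}(x_t-C^\dagger y_t^\reff),\,R^{1/2}u_t\big)\big\|_\infty\]
over time and admissible references.
The weights $Q,R$ are diagonal, positive definite, and the same on both axes.
Let $\pi_\star$ be this controller with perfect perception.
Let $\widehat\pi$ use the Nadaraya-Watson map, self-labeled by $\widetilde y_t=C\widehat x_t$, and take $D\geq2L_\kappa L_g\eps/\gamma$.

\begin{corollary}\label{cor:hovercraft}
If $s$, $\Delta/\eps$, and $r/\Delta$ are large enough, then
\[c(\widehat\pi)-c(\pi_\star)\gtrsim\Delta .\]
Some admissible reference incurs this excess cost within $O(s\log(\Delta/\eps))$ steps.
All constants depend only on $K$, $L$, $Q$, $R$, and $D$.
\end{corollary}

The proof is in Appendix~\ref{app:proofs}.
The same controller with a frozen map has suboptimality $O(\eps)$.
Under \eqref{eq:scaling} with the bandwidth $\gamma\asymp T^{-1/6}$ of \citet{dean2020}, it takes only $O(T^{2/3}\log T)$ self-labeled images to undo the benefit of $T$ supervised ones.

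One step of lag makes a large difference.
The labeler $\widetilde y_t=\frac12(\widehat y_{t-1}+\widehat y_{t+1})-0.05u_{t-1}$ has $\Gamma=1$.
With it, an error of order $\Delta$ requires at least of order $s(\Delta/\eps)^2$ steps.

\section{Conclusion and Future Work}

Keeping all supervised data does not protect a perception map from labels produced by its own control loop.
The worst-case error is governed by the $\ell_q$ logarithmic norms of the labeling filter, and instability of the plant forces real-time filters into the exponential case.

Several questions remain.
In case (b), our upper bound covers only binned regression with $\min\psi<0$, and overlapping kernels may have a larger exponent.
We have not determined the exact rate when $\Gamma=1$.
Our references depend on the training set, as a worst-case cost allows, and typical references may be much more benign.
It would also be useful to treat matrix-valued filters, and methods that revise old labels as SLAM systems do.

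\appendix
\section{Technical Results}\label{app:proofs}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:smallgain}]
Let $M_t$ be the larger of $\eps$ and $\sup_{k\leq t,\,y\in\calY}\|\theta_k(y)\|_\infty$.
By \eqref{eq:recursion}, $\theta_{t+1}(y)$ is a convex combination of $\theta_t(y)$ and a vector of norm at most $\Gamma M_t+\eps$, and the latter has weight at most $1/s_{t+1}(y)$.
Hence
\begin{align}\label{eq:onestep}
M_{t+1}\leq(1+\Gamma/s)M_t .
\end{align}
If $\Gamma<1$, the same observation gives $M_t\leq\eps/(1-\Gamma)$ by induction.

Let $\Gamma=1$.
Unrolling \eqref{eq:recursion} shows that $\theta_{t+1}(y)$ is a weighted average of $\theta_0(y)$, with weight $s_0(y)\geq s$, and vectors of norm at most $M_t+\eps$.
Therefore
\[\|\theta_{t+1}(y)\|_\infty\leq M_t+\eps-sM_t/s_{t+1}(y).\]
The norm can exceed $M_t$ only if $s_{t+1}(y)>sM_t/\eps$, and then it does so by at most $\eps/s_{t+1}(y)<\eps^2/(sM_t)$.
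Thus $M_{t+1}^2\leq M_t^2+3\eps^2/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lq}]
Let $q=1/a\geq2$, and fix a path and a coordinate.
For a cell $j$, let $n_j$ be its current coverage and $\phi_j$ the change in its prediction since time zero.
Let $v_t$ and $v_t'$ be the values of $\phi$ in the cell of $z_t$ at times $t$ and $t+\ell$.
Then $|e_t-v_t|\leq\eps$.
Inserting label $t$ changes $(n_j,\phi_j)$ to $(n_j+1,\,v_t'+\xi_t/(n_j+1))$, where
\begin{align}\label{eq:xi}
\xi_t=((\F-I)e)_t+v_t-v_t',\qquad|v_t-v_t'|\leq\frac1s\sum_{k=1}^\ell|\xi_{t-k}| .
\end{align}
Let $V_t$ be the value of $\sum_jn_j|\phi_j|^q$ after this insertion, with $V_{-1}=0$.
Taylor's theorem gives
\begin{align}\label{eq:taylor}
V_t-V_{t-1}\leq|v_t'|^q+q|v_t'|^{q-2}v_t'\xi_t+O\big((|v_t'|+|\xi_t|)^q/s\big).
\end{align}

Fix $H$, truncate $v$, $v'$, and $\xi$ to $[0,H]$, and set
\[V^*=\max_{t\leq H}V_t,\qquad X=\|v\|_q,\qquad Y=\eps(H+1)^{1/q}+(V^*/s)^{1/q}.\]
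The labels up to $H$ also use the readings at times $H<t\leq H+\ell$.
These are taken before label $H$ is inserted, so they satisfy $|e_t|\leq\eps+(V^*/s)^{1/q}$.
Thus $(\F-I)e$ and $(\F-I)v$ differ by $O(Y)$ in $\ell_q([0,H])$.
For $s\geq2\ell$, \eqref{eq:xi} now gives $\|\xi\|_q\lesssim X+Y$ and $\|v-v'\|_q\lesssim(X+Y)/s$.
We sum \eqref{eq:taylor}, replace $v'$ by $v$ using H\"older's inequality, and apply \eqref{eq:dissipation}:
\[V_H\leq(1+q\mu(a))X^q+O\big(X^{q-1}Y+(X+Y)^q/s\big).\]
The leading coefficient is $q\psi(a)<0$.
For large $s$, Young's inequality therefore gives $V_H\lesssim Y^q$.
The same holds at every earlier horizon, and $Y$ is nondecreasing in $H$, so $V^*\lesssim\eps^q(H+1)+V^*/s$.
For large $s$ the last term can be absorbed.
We conclude using $|\phi_j|^q\leq V^*/s$.
\end{proof}

\subsection{Lower Bounds}

In this subsection $\Gamma>1$.
The coordinates in \eqref{eq:recursion} evolve separately, and we follow only the first.
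We choose the unit of length so that $\eps/D=3/2$.
A \emph{point} is a site or a companion, and its \emph{mass} is its coverage divided by $s$.
All masses are at least one.
Points that belong to different sites give each other zero weight.

A \emph{move} of duration $\tau$ repeats a cyclic word $(j_0,\dots,j_{N-1})$ of points $\lfloor s\tau\rfloor$ times.
A move with $N=1$ is a \emph{hover}.
The \emph{averaged dynamics} of the mass and error at a point $j$ are
\begin{align}\label{eq:ode}
\dot m_j=\sum_{i=0}^{N-1}w(j_i,j),\qquad
m_j\dot\theta_j=\sum_{i=0}^{N-1}w(j_i,j)\Big(\sum_kF_k\theta_{j_{i-k}}+(j_i-j)_1-\theta_j\Big).
\end{align}
Here indices are taken modulo $N$, and $(j_i-j)_1$ is the first coordinate of the displacement.

\begin{lemma}\label{lem:averaging}
Consider a bounded number of consecutive moves with bounded word lengths and durations, and a bounded number of points including those visited.
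Suppose that these points start with errors $O(E)$, where $E\geq1$, and that all earlier readings have errors at most $M$.
Then their true masses and errors differ from the solution of \eqref{eq:ode} by $O(1/s)$ and $O((E+M)/s)$, respectively.
This remains true after the last $\ell$ labels are inserted, provided that the next $\ell$ readings have errors $O(E+M)$.
\end{lemma}

\begin{proof}
The claim about masses is immediate.
Put $M'=E+M$.
The moves take $O(s)$ steps, so the argument for \eqref{eq:onestep}, restricted to these points and the readings, bounds all their errors by $O(M')$.
Each insertion therefore changes each $\theta_j$ by $O(M'/s)$.
This accounts for the labels pending at either end.
If time $t$ is at position $i$ of a word and is $d$ steps from the nearer end of its move, exponential decay of $(F_k)$ gives
\[(\F e)_t=\sum_kF_k\theta_{j_{i-k}}+O\big(M'/s+M'\lambda^d\big)\]
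for some fixed $\lambda<1$, with $\theta$ evaluated at the start of the current lap.
These remainders sum to $O(M')$, and \eqref{eq:recursion} divides them by at least $s$.
The laps are thus Euler steps of size $1/s$ for \eqref{eq:ode}, with total defect $O(M'/s)$.
The equation is affine in $\theta$, with bounded coefficients and $m_j\geq1$, so Gr\"onwall's inequality finishes the proof.
\end{proof}

The next three lemmas concern only the averaged dynamics.
A \emph{blank} is a site with mass in $[1,D]$ and $|\theta|\leq3D$.
Unused sites are blanks, and in fact have $|\theta|\leq3D/2$.
A \emph{pair of level $E\geq1$ and mass $m$} consists of two points with masses at least $m$ and errors in $[E,2E]$ and $[-2E,-E]$.
The mass is one unless specified.
Different pairs belong to different sites, and blanks are taken from other sites.

A \emph{recipe} assigns a sequence of moves to each allowed starting configuration.
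The number of moves, their word lengths, and their durations must be bounded uniformly in the configuration and the level.
A recipe may use as many blanks as these bounds allow.

\begin{lemma}\label{lem:write}
There are constants $\Lambda\in(1,2)$, $m_*$, and $m_1\in\mathbb N$ such that for each $\zeta>0$ there is a recipe with the following effect.
Given $m_1$ pairs of level $E$ and a value $|v|\leq\Lambda E$, it brings a blank to mass $m_*$ and error within $\zeta E$ of $v$.
One pair of mass $m$ suffices for $\lfloor m/m_1\rfloor$ such \emph{writes}.
\end{lemma}

\begin{proof}
Since $\Gamma-F_0>1-F_0>0$, we can fix $N$ such that $b=1-\bar F_0>0$ and $\sum_{i\neq0}|\bar F_i|>b$.
Fix $\eta\in(0,1)$ and $\Lambda\in(1,2)$ with
\[(1-\eta)\sum_{i\neq0}|\bar F_i|\geq(\Lambda+2\eta)b .\]
We may assume that $\zeta\leq\eta$.
Form a word with the blank at position $0$.
At position $-i$, put the positive member of a pair if $\bar F_i\geq0$, and the negative member otherwise.
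While the pair stays within $\eta E$ of its starting errors, the blank obeys $\dot m=1$ and
\[m\dot\theta\geq b\big((\Lambda+2\eta)E-\theta\big)\geq b\eta E\qquad\text{if }\theta\leq(\Lambda+\eta)E .\]
Exchanging the members of the pair gives a word with $m\dot\theta\leq-b\eta E$ if $\theta\geq-(\Lambda+\eta)E$.

While all three errors are at most $(3D+3)E$ in magnitude, \eqref{eq:ode} gives $|m_j\dot\theta_j|\leq c_2E$ at each of the three points, where $c_2$ depends only on $\F$ and $D$.
We make moves of duration at most $\zeta/c_2$, using the first word if $\theta<v$ at the start of the move and the second otherwise.
Then $\theta$ approaches $v$ at speed at least $b\eta E/m$, and after reaching $v$ it stays within $\zeta E$ of it.
In particular it respects the bound $(3D+3)E$.
The initial distance is at most $(3D+2)E$, so $v$ is reached by the time the mass equals
\[m_*=D\exp\big((3D+2)/(b\eta)\big).\]
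We stop at this mass, after a total duration of at most $m_*$.
A pair of mass $m$ stays within $\eta E$ of its starting errors for a duration $\eta m/c_2$, after which we switch to the next pair.
We may thus take $m_1=\lceil c_2m_*/\eta\rceil$.
\end{proof}

A recipe produces pairs of level $E'$ \emph{with margin} if their errors have magnitudes in $[(1+\zeta)E',(2-\zeta)E']$ for some $\zeta>0$ that depends only on the recipe.
For $\beta\geq1$ and $\nu>0$, call $(\beta,\nu)$ \emph{achievable} if there are positive integers $N_1\leq\nu N_2$ and a recipe that turns $N_1$ pairs of any level $E\geq1$ into $N_2$ pairs of level $\beta E$ with margin.

If $(\beta,\nu)$ and $(\beta',\nu')$ are achievable, then so is $(\beta\beta',\nu\nu')$, by running suitable numbers of copies of the two recipes.
Writing the values $\pm\Lambda E$ shows that $(\beta,2m_1)$ is achievable for $1\leq\beta\leq\sqrt\Lambda$.
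We can therefore define
\[q=\inf\Big\{\frac{\log\nu}{\log\beta}~:~(\beta,\nu)\text{ achievable},~\beta>1\Big\}\in[-\infty,\infty).\]

\begin{lemma}\label{lem:tensor}
Either $q<0$, or else $q>1$ and $\psi(1/q)\leq0$.
\end{lemma}

\begin{proof}
Assume that $q\geq0$.
Take any $N\geq1$, $\sigma>0$, and $v\in\R^N$ with no zero entry, and let $v'=e^{\sigma(\bar F-I)}v$.
We claim that
\begin{align}\label{eq:claim}
e^\sigma\sum_i|v_i'|^q\leq\sum_i|v_i|^q,
\end{align}
where zero entries are omitted from all such sums.
Suppose not.
Rescale $v$ so that all nonzero entries of $v$ and $v'$ have magnitude at least $2$.
By continuity, there are $q_-<q<q_+$ with
\[\omega:=\frac{\sum_i|v_i|^{q_+}}{e^\sigma\sum_i|v_i'|^{q_-}}<1 .\]
For a large integer $J$ we build a recipe that contradicts the definition of $q$.
Hidden constants in this construction do not depend on $J$.

\emph{Preparing two arrays.}
Some $(\beta_1,\beta_1^{q_+})$ with $\beta_1>1$ is achievable.
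Combining its powers with a bounded number of the recipes for $(\beta,2m_1)$ shows that $(\beta,c_3\beta^{q_+})$ is achievable for every $\beta\geq1$, with one constant $c_3$.
By Lemma~\ref{lem:write}, writing a value $xE$ with $|x|\geq1$, to any tolerance, then consumes at most $m_1c_3|x|^{q_+}$ pairs of level $E$.
This is an average over a suitable number of identical writes, and we run enough copies of the whole construction to realize all such averages.

Write the tensor $Ev^{\otimes J}$ on blanks indexed by $(\Z/N\Z)^J$, and write its negative on a second such array.
This consumes $O\big((\sum_i|v_i|^{q_+})^J\big)$ pairs of level $E$ and leaves every site of the arrays with mass $m_*$.

\emph{Running the lines.}
For each of the $J$ axes in turn, use each line parallel to that axis as a word, until the masses on it have grown by the factor $e^\sigma$.
The sites on a line are distinct and have a common mass $m$, so \eqref{eq:ode} reads $\dot m=1$ and $m\dot\theta=(\bar F-I)\theta$.
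The errors on the line are multiplied by $e^{\sigma(\bar F-I)}$.
At the end, all masses equal $m_*e^{J\sigma}$ and the arrays hold $\pm E(v')^{\otimes J}$.
The deviation from these values is an arbitrarily small multiple of $E$, because the tolerance may be chosen after $J$.

\emph{Collecting pairs.}
The entries of $(v')^{\otimes J}$ take at most $(J+1)^N$ different magnitudes.
Hence some magnitude $\chi\geq2^J$ is taken by $k$ entries, where
\[k\chi^{q_-}\geq(J+1)^{-N}\Big(\sum_i|v_i'|^{q_-}\Big)^J .\]
Matching these entries across the two arrays gives $k$ pairs of mass $m_*e^{J\sigma}$ and level $\beta E$, where $\beta=2\chi/3>1$.
By Lemma~\ref{lem:write}, each of them can write $\lfloor m_*e^{J\sigma}/(2m_1)\rfloor$ pairs of that level with margin.
For large $J$, the ratio of pairs consumed to pairs produced is
\[\nu\lesssim\frac{(\sum_i|v_i|^{q_+})^J}{ke^{J\sigma}}\leq(J+1)^N\omega^J\chi^{q_-}.\]
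Since $\omega<1$, we get $\nu\leq\beta^{q_-}$ for large $J$.
This contradicts $q_-<q$ and proves \eqref{eq:claim}.

Taking $N=1$ in \eqref{eq:claim} rules out $q=0$.
For $q>0$ the inequality extends to all $v\in\R^N$ by continuity.
Letting $N\to\infty$ and using Fatou's lemma, we obtain
\[\|e^{\sigma(\F-I)}v\|_q\leq e^{-\sigma/q}\|v\|_q\]
for all finitely supported $v$ on $\Z$ and all $\sigma>0$.
If $q\leq1$, taking $v$ to be an impulse and using $\|\cdot\|_1\leq\|\cdot\|_q$ gives $\mu(1)<0$.
This contradicts $\Gamma>1$.
Thus $q>1$ and $\mu(1/q)\leq-1/q$.
\end{proof}

We still need the first pairs.
The bias of local averaging supplies them, whatever the training errors are.
Suppose that we hover at an unused site $y$, with initial mass $m^\circ$ and error $\theta^\circ$, until its mass is $m\geq2D$.
By \eqref{eq:ode}, the products $m_{y^\pm}\theta_{y^\pm}$ change at rate $w(y,y^\pm)\big(\frac{d}{d\tau}(m_y\theta_y)\pm\frac32\big)$.
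The companions end with masses $w(y,y^\pm)m+O(1)$, which are at least $m/4$, and
\begin{align}\label{eq:hover}
\theta_y=\theta^\circ(m/m^\circ)^{F(1)-1},\qquad\theta_{y^\pm}=\theta_y\pm\tfrac32+O\big((1+|\theta_y|)/m\big).
\end{align}

\begin{lemma}\label{lem:seed}
If $F(1)\leq1$, there is a recipe that turns unused sites into a pair of level one with margin.
\end{lemma}

\begin{proof}
If $F(1)<1$, take $m$ to be a large constant in \eqref{eq:hover}. The companions form the required pair.

If $F(1)=1$, then $\theta_y=\theta^\circ$, and \eqref{eq:ode} is unchanged when a constant is added to all errors.
Measure errors relative to $\theta^\circ$.
Unused sites are still blanks, and the companions form a pair of level one whose mass is as large a constant as we like.
Boundedly many applications of Lemma~\ref{lem:write} give $2m_1$ pairs of level $3D$.
We use them to write the relative errors $\pm\frac32-\theta^\circ$ to within $1/4$.
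\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
The hypothesis $\psi(0)>0$ means that $\Gamma>1$.

\emph{The case $F(1)\leq1$.}
By Lemma~\ref{lem:tensor}, $q<1/a$, and $q<0$ if $\psi>0$ on all of $[0,1]$.
Fix a recipe achieving $(\beta,\nu)$ with $\beta>1$, where $\nu=1$ if $\psi>0$ on $[0,1]$, and $\nu=\beta^{1/a}$ otherwise.
Given $k$, set $n_{k-1}=1$ and $n_i=\lceil\nu n_{i+1}\rceil$.
First produce $N_1n_0$ pairs of level one by Lemma~\ref{lem:seed}.
Then, in stage $i=0,\dots,k-1$, run the recipe $n_i$ times on pairs of level $\beta^i$.
Since $N_2n_i\geq N_1n_{i+1}$, each stage supplies the next.

We carry this out in the true system, planning each run from the true masses and errors at its start.
Count the runs of Lemma~\ref{lem:seed} as part of stage zero.
By Gr\"onwall's inequality, the averaged errors during a run in stage $i$ are at most $c_4\beta^i$ for a constant $c_4$.
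Suppose that all earlier readings have errors at most $2c_4\beta^i$.
By Lemma~\ref{lem:averaging}, the true errors differ from the averaged ones by $O(\beta^i/s)$.
For $s$ above a constant, the readings of this run also have errors at most $2c_4\beta^i$, and the margin ensures that its outputs are pairs of the intended level.
By induction this holds for every run, with a threshold on $s$ that does not depend on $k$.

A final visit to an output of the last stage gives a reading error of at least $\beta^k$, which is $2\eps\beta^k/(3D)$ in the original units.
Each run uses $O(s)$ steps and $O(1)$ sites.
There are $O(k)$ runs if $\nu=1$, and $O(\beta^{k/a})$ runs otherwise.
Choosing $k$ as large as these bounds allow within $t$ steps proves both claims.

\emph{The case $F(1)>1$.}
We prove exponential growth directly.
Suppose that a site has bounded mass and an error of magnitude $E\geq1/4$, which we take to be positive by symmetry.
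Hover there until its mass has grown by a large constant factor $\Phi$.
Its error becomes $E'=\Phi^{F(1)-1}E\geq8DE$.
Take $N$ and $b$ as in Lemma~\ref{lem:write}, and use the word with an unused site at position $0$ and the hovered site everywhere else.
Since $\sum_{i\neq0}\bar F_i=F(1)-\bar F_0>b$, there is a constant $\eta>0$ such that the new site obeys $m\dot\theta\geq b\eta E'$, as long as $\theta\leq E'$ and the hovered site stays within $\eta E'$ of $E'$.
The error of the new site thus rises to $8DE$ within a duration that does not depend on $\Phi$.
Meanwhile the error of the hovered site changes by $O(E'/\Phi)$, which is at most $\eta E'$ for large $\Phi$.

This recipe produces a site of bounded mass whose error is $8D$ times larger.
By Lemma~\ref{lem:averaging} and the same induction as above, the true factor is at least $4D$.
Each repetition takes $O(s)$ steps and one site.
To start, apply \eqref{eq:hover} with a large constant $m$.
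If $|\theta_y|\geq1/3$, use the site $y$.
Otherwise its companions form a pair of level one and mass $m_1$, and we use them to write an error of at least one.
\end{proof}

In both cases the path begins with a hover at a site of our choice, and its first $t$ steps need only $O(1+t/s)$ sites when the whole construction is fitted to the horizon $t$.

\subsection{The Hovercraft}

\begin{proof}[Proof of Corollary~\ref{cor:hovercraft}]
Scale lengths so that $\Delta=1$, and let $o(1)$ refer to $\eps\to0$ and $s\to\infty$.
Since $AC^\dagger=C^\dagger$ and $A+BK$ is stable, $KC^\dagger$ is invertible.
Any path with $y_0=y_1=0$ determines states $x_t$ and inputs $u_t$, and the closed loop follows this path under the reference
\begin{align}\label{eq:inverse}
y_t^\reff=(KC^\dagger)^{-1}(Kx_t-u_t)+(KC^\dagger)^{-1}K(\widehat x_t-x_t).
\end{align}
The first term is the reference that would produce the path under perfect perception.
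It differs from $y_t$ by a fixed linear combination of the next two increments of the path.
The second term is a stable, strictly causal filter applied to $e$.
This filter is nonzero, because $(I-A+LC)C^\dagger=L$ shows that it passes constants unchanged.
Consequently there is a constant $c_0>0$ such that, on each axis, \eqref{eq:inverse} is admissible whenever the path stays within $r/4$ of the origin and its increments and reading errors are at most $c_0$.

\emph{Corrupting the map.}
By Corollary~\ref{cor:plants}(i), the labeler is in case (c).
Place $O(\log(1/\eps))$ sites $4\eps$ apart on a line, with the first at the origin.
Follow the path of Lemma~\ref{lem:lower} until $\sup_y\|\theta_t(y)\|_\infty$ first exceeds $c_0/2$.
This takes $O(s\log(1/\eps))$ steps and changes the map only in a ball $\mathcal B$ of radius $O(\eps\log(1/\eps))=o(1)$.
Some $y^\circ\in\mathcal B$ now has an error $E$ with $|E|>c_0/2$ on one axis, which we call the active axis.
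By \eqref{eq:onestep}, all errors of the map are at most $c_0/2+o(1)$.
We use only $O(1)$ further steps, during which the map changes by $O(1/s)$.
All reading errors therefore stay below $c_0$, and those outside $\mathcal B$ are $o(1)$.

\emph{Choosing a maneuver.}
Under perfect perception, $\xi_t=x_t-C^\dagger y_t^\reff$ satisfies
\[\xi_{t+1}=(A+BK)\xi_t-C^\dagger(y^\reff_{t+1}-y^\reff_t),\qquad u_t=K\xi_t .\]
Let $\bar c\geq c(\pi_\star)$ be the $\lone$ norm of the stable map from reference increments to the cost vector, and choose a row on the active axis that attains it.
The response of this row to the reading errors is nonzero.
Indeed, the filter in \eqref{eq:inverse} is nonzero, and a disturbance of the input affects the position, the velocity, and the input.
Let $\phi\neq0$ be a coefficient of this response, at lag $k\geq1$.

Fix a small $\eta>0$.
There is a maneuver of bounded length on the active axis, starting from rest, whose reference increments are at most $1-\eta$ and which ends with the chosen row at magnitude at least $(1-2\eta)\bar c$.
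Choose its sign to agree with $\phi E$, and precede it by a long but bounded period of rest.
On the other axis, let the vehicle advance by $c_0/2$ per step throughout.
Translate this motion so that it passes through $y^\circ$ exactly $k$ steps before its end.
Because of the motion on the other axis, this is its only visit to $\mathcal B$.
For large $r$ it stays within $r/4$ of the origin, and its start can be reached in $O(1)$ steps with increments at most $c_0$.

\emph{Executing it.}
On the other axis we use \eqref{eq:inverse} throughout.
On the active axis we use \eqref{eq:inverse} up to and including the visit to $y^\circ$, and afterwards the planned reference of the maneuver.
If the period of rest is long enough, the observer error and the second term of \eqref{eq:inverse} are at most $\eta/2$ from the start of the maneuver until that visit.
The reference is therefore admissible.
At the visit, the state is exactly as planned and the reading error is $E+o(1)$.
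Later reading errors are $o(1)$.
By linearity, the chosen row ends with magnitude at least
\[(1-2\eta)\bar c+|\phi|c_0/2-O(\eta)-o(1).\]
For small $\eta$ this exceeds $c(\pi_\star)+|\phi|c_0/4$.
\end{proof}

\end{document}
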